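# One Menu of Seed Sets for Every Time Discount: Worst-Case Thresholds at $1/2$ and $1-1/\sqrt e$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-discounted influence maximization (TDIM) values each influenced user through a non-negative, non-increasing utility function of her activation time. Its algorithms need that function in advance, and the best seeds depend on it. We ask instead for a *menu*: a list of seed sets, prepared from the network and the budget alone, that contains a good choice for *every* utility function.

We find two sharp worst-case thresholds. Fix $\epsilon>0$. Under the independent cascade (IC), linear threshold (LT), and maximum influence arborescence (MIA) models, every $n$-node network has a polynomial-size menu that guarantees a $1/2-\epsilon$ fraction of the optimum, whereas $1/2+\epsilon$ can require $n^{\Omega(\log n)}$ seed sets. Under the same models, a randomized polynomial-time algorithm builds a menu with guarantee $1-1/\sqrt e-\epsilon$. Under IC and MIA, achieving $1-1/\sqrt e+\epsilon$ is $\mathbf{NP}$-hard. The lower bounds use directed networks with long cascades, and both barriers disappear if all cascades end within $O(\log n)$ steps.

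## 1. INTRODUCTION

Influence maximization asks for $k$ seed users who start the largest expected cascade [14]. In the time-discounted version studied by Khan [15], a user activated at time $t$ is worth $U(t)$, where $U$ may be any non-increasing function. Khan proves that the objective is monotone and sub-modular for every such $U$ under IC, LT, and MIA. Greedy selection therefore achieves $1-1/e-\epsilon$ once $U$ is known.

The choice of $U$ matters. In Khan's *NetHEPT* experiment with a linear utility, the seeds chosen without discounting earn less than a quarter of what the TDIM seeds earn. Yet $U$ depends on events, such as a rival's launch, that may be unknown when the network is analyzed. A platform may also serve many campaigners with different utilities. We therefore ask how well a short list of seed sets can serve all utilities at once. Table 1 gives the answer.

Table 1: Guarantees over all utilities, for fixed $\epsilon>0$. Entries hold under IC, LT, and MIA unless marked.

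| Resource | Always achievable | Not achievable in the worst case |
|---|---|---|
| $n^{O(\log n)}$ seed sets | $1-\epsilon$ (Corollary 1) | |
| Polynomially many seed sets | $1/2-\epsilon$ (Theorem 1) | $1/2+\epsilon$ (Theorem 3) |
| Randomized polynomial time | $1-1/\sqrt e-\epsilon$ (Theorem 2) | $1-1/\sqrt e+\epsilon$ under IC and MIA, unless $\mathbf{RP}=\mathbf{NP}$ (Theorem 4) |
| $n^{o(1)}$ seed sets | | any positive constant (Theorem 5) |

A small example shows where $1/2$ comes from. Candidate $z\in\{1,\dots,T\}$ reaches a small audience on day $z$ and a much larger one on day $2T+1-z$. Let the utility drop sharply after day $z^*$ and vanish after day $2T+1-z^*$, so that the two audiences are equally valuable when reached on time. Candidate $z^*$ meets both deadlines, and every other candidate meets exactly one. A network has room for $\Theta(\log n)$ independent copies of this dilemma, too many for a polynomial-size menu to guess. Our upper bounds show that no network does worse.

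**Related Research and What Is New.** Chen, Lu, and Zhang [6] treat one known deadline. Cohen et al. [8] study general decay functions. Their sketches *evaluate* a seed set under a function given at query time, but their maximization handles one function at a time. Robust influence maximization [13] seeks a single seed set for several objectives.

Menus are also called portfolios [12]. For ordered norms, polynomial-size $(1+\epsilon)$-approximate portfolios always exist [3, 12], and our Lemma 1 uses the same kind of geometric rounding. Theorem 3 shows that their conclusion fails for time discounts. TDIM objectives are non-negative combinations of $d=n$ sub-modular functions, one per deadline. For general objectives of this form, the known bounds from regret ratio minimization [10, 17] and polytope approximation [1] need exponentially many solutions in $d$ for a constant guarantee.

The closest idea comes from voting. Every election has a small $(1/2-\epsilon)$-dominating set [2, 4], and the proof in [4] rests on the symmetry behind maximal lotteries. After our rounding, Theorem 1 can also be deduced from that result. We give a direct proof using the same symmetry, because Theorem 2 needs a version that works with an approximate solver and a partial seed set. Pairing no-regret learning with an approximate solver is a known technique [5]. To our knowledge, neither the menu question for time discounts nor its two thresholds have appeared before.

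## 2. PRELIMINARIES

The network has $n$ nodes, and the budget is $k\ge1$. A *utility* is a non-increasing function $U:\{0,1,\dots\}\to\mathbb R_{\ge0}$, with $U(\infty)=0$ for users who are never activated. Let $F_U(S)$ be the expected total utility of all users when $S$ is seeded, and let $\mathrm{OPT}_U=\max_{|S|\le k}F_U(S)$.

PROBLEM 1 (MENU). *Given a network and a budget $k$, find a small family $\mathcal M$ of seed sets, each of size at most $k$, such that*
$$\max_{S\in\mathcal M}F_U(S)\ \ge\ \rho\cdot\mathrm{OPT}_U\quad\text{for every utility }U. \tag{1}$$

We call $\rho$ the *guarantee* of $\mathcal M$. Throughout, $\epsilon\in(0,1/10)$ is fixed, $n\ge1/\epsilon$, and $[m]=\{1,\dots,m\}$. In Sections 2 and 3 we scale $U$ so that $U(0)=1$. Then $F_U(S)\ge1$ for non-empty $S$.

### 2.1 Influence Diffusion Models

Each of the three models has a possible-world description [7, 14, 15]. A random world $X$ specifies delays $l_X(s,v)\in\{0,\dots,n-1\}\cup\{\infty\}$, and user $v$ is activated at time $\min_{s\in S}l_X(s,v)$.

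**Independent Cascade.** Edges are live independently with their given probabilities, and $l_X$ is the distance along live edges.

**Linear Threshold.** Each node keeps at most one incoming edge, chosen according to the edge weights. Again $l_X$ is the distance along live edges.

**Maximum Influence Arborescence.** Edges are live as in IC. The delay $l_X(s,v)$ is the length of the designated most probable path from $s$ to $v$ if that path is live, and $\infty$ otherwise.

Let $\sigma_t(S)$ be the expected number of users active by time $t$. It is an average of coverage functions, and it has the following properties.

- **(P1)** $\sigma_t(\emptyset)=0$, and $|S|\le\sigma_0(S)\le\dots\le\sigma_{n-1}(S)\le n$.
- **(P2)** Each $\sigma_t$ is monotone and sub-modular in $S$.

### 2.2 Rounding the Utility

For $\delta\in(0,1/4)$, put
$$q=\lceil\log_{1+\delta}(n/\delta)\rceil,\qquad u_i=(1+\delta)^{-i},\qquad\lambda_i=u_i-u_{i+1}.$$
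Sums over $i$ run from $0$ to $q$, so $\sum_i\lambda_i\le1$. A *deadline vector* $\tau$ is a sequence $\tau_0\le\dots\le\tau_q$ in $\{0,\dots,n-1\}$. Its objective is $G_\tau(S)=\sum_i\lambda_i\sigma_{\tau_i}(S)$.

LEMMA 1. *For every utility $U$ there is a deadline vector $\tau$ such that $(1-2\delta)F_U(S)\le G_\tau(S)\le F_U(S)$ for all $S$.*

PROOF. For $u\in(0,1]$, let $\tau(u)$ be the last $t\le n-1$ with $U(t)\ge u$. Then $F_U(S)=\int_0^1\sigma_{\tau(u)}(S)\,du$. Set $\tau_i=\tau(u_i)$. On $(u_{i+1},u_i]$ we have $\tau(u_i)\le\tau(u)\le\tau(u_{i+1})$. Since $\lambda_i=(1+\delta)\lambda_{i+1}$,
$$G_\tau(S)\le F_U(S)\le\sum_{i<q}\lambda_i\sigma_{\tau_{i+1}}(S)+u_qn\le(1+\delta)G_\tau(S)+\delta .$$
For non-empty $S$ the last term is at most $\delta F_U(S)$, and $(1-\delta)/(1+\delta)\ge1-2\delta$. The empty set is trivial. □

COROLLARY 1. *There is a menu of $n^{O(\epsilon^{-1}\log n)}$ sets with guarantee $1-\epsilon$. If all cascades end by time $H$, then $2^Hn^{O(1/\epsilon)}$ sets suffice.*

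PROOF. Take $\delta=\epsilon/2$ and one maximizer of each $G_\tau$. There are at most $n^{q+1}$ deadline vectors. If their entries can be capped at $H$, there are at most $\binom{H+q+1}{q+1}\le2^{H+q+1}$. □

For $H=O(\log n)$, running greedy on each $G_\tau$ thus gives guarantee $1-1/e-\epsilon$ in randomized polynomial time. For longer cascades there are too many deadline vectors, so we enumerate audience sizes instead.

A *profile* is a non-decreasing sequence $x_0,\dots,x_q$ with entries in $\{0\}\cup\{(1+\delta)^j:0\le j\le q\}$. There are $\binom{2q+2}{q+1}\le4^{q+1}$ profiles, which is $n^{O(1/\epsilon)}$ when $\delta=\Theta(\epsilon)$. By (P1), any sequence $(\sigma_{\tau_i}(S))_i$ can be rounded down, or up, to a profile, changing each entry by a factor of at most $1+\delta$.

## 3. ALGORITHMS

A profile tells us how many users an optimal set reaches by each deadline, but not when the deadlines fall. The next lemma recovers half of the value without knowing them.

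Fix a set $B$ of seeds already chosen, and write $g_t(A)=\sigma_t(B\cup A)-\sigma_t(B)$. For $\beta\in(0,1]$, a *$\beta$-solver* takes weights $w_t\ge0$ and returns a set $A$ with
$$\sum_tw_tg_t(A)\ \ge\ \beta\max_{|S|\le k}\sum_tw_tg_t(S).$$

We use the Hedge algorithm [11]. In each round it proposes a distribution over at most $n$ experts and then sees their losses, which lie in $[0,2n]$ and may depend on that distribution. After $R=O(n^2\eta^{-2}\log n)$ rounds, its average expected loss exceeds the average loss of any fixed expert by at most $\eta$.

LEMMA 2. *Assume (P1), and assume either (P2) or $B=\emptyset$. Given profiles $x,y$ and $\eta\in(0,1)$, one can use $R$ calls to a $\beta$-solver to obtain sets $A_1,\dots,A_R$ with the following property. Let $\tau$ be any deadline vector and $S^*$ any set of at most $k$ seeds such that*
$$\sigma_{\tau_i}(S^*)\ge x_i\quad\text{and}\quad\sigma_{\tau_i}(B)\le y_i\quad\text{for all }i.\tag{2}$$
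*Then some $r$ satisfies*
$$G_\tau(B\cup A_r)-G_\tau(B)\ \ge\ \frac\beta2\sum_i\lambda_i(x_i-y_i)-\eta.\tag{3}$$

PROOF. Let $I_i=\{t:\sigma_t(B)\le y_i\}$ and $h_i=\max(x_i-y_i,0)$. We may assume that every $I_i$ is non-empty and every $x_i\le n$, since otherwise (2) never holds. Note that $0\le g_t\le n$.

For each $i$, run a copy of Hedge whose experts are the times in $I_i$. In round $r$, it proposes a distribution $\pi_i^r$. Call the solver with weights $w^r_t=\sum_i\lambda_i\pi_i^r(t)$, and let $A_r$ be its answer. Define
$$\phi_i^r(t)=\tfrac12\pi_i^r(t)+\sum_{t'>t}\pi_i^r(t'),$$
and charge expert $t$ of copy $i$ the loss
$$g_t(A_r)+\beta h_i\phi_i^r(t)\ \in[0,2n].$$
By the symmetry between two independent draws, $\phi_i^r(t)$ has mean exactly $1/2$ when $t\sim\pi_i^r$.

Now fix $\tau$ and $S^*$ satisfying (2), so that $\tau_i\in I_i$. Apply the Hedge bound to expert $\tau_i$ of copy $i$, multiply by $\lambda_i$, and sum over $i$:
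$$\frac1R\sum_r\sum_i\lambda_i\big[g_{\tau_i}(A_r)+\beta h_i\phi_i^r(\tau_i)\big]\ \ge\ \frac1R\sum_r\sum_tw_t^rg_t(A_r)+\frac\beta2\sum_i\lambda_ih_i-\eta.\tag{4}$$

If $t\in I_i$ and $t\ge\tau_i$, then $\sigma_t(B\cup S^*)\ge x_i$ and $\sigma_t(B)\le y_i$, so $g_t(S^*)\ge h_i$. These times have probability at least $\phi_i^r(\tau_i)$ under $\pi_i^r$. Hence, in every round,
$$\sum_tw^r_tg_t(A_r)\ \ge\ \beta\sum_tw^r_tg_t(S^*)\ \ge\ \beta\sum_i\lambda_ih_i\phi_i^r(\tau_i).\tag{5}$$
Substituting (5) into (4) cancels the terms containing $\phi$. Thus the average over $r$ of $\sum_i\lambda_ig_{\tau_i}(A_r)$ is at least $\frac\beta2\sum_i\lambda_ih_i-\eta$, which gives (3). □

THEOREM 1. *Under* IC, LT, *and* MIA, *every network and budget admit a menu of $n^{O(1/\epsilon)}$ sets with guarantee $1/2-\epsilon$.*

PROOF. Let $\delta=\eta=\epsilon/3$. For every profile $x$, apply Lemma 2 with $B=\emptyset$, $y=0$, and an exact solver that returns at most $k$ seeds. The menu consists of all returned sets, at most $4^{q+1}R$ in number.

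Given $U$, take $\tau$ from Lemma 1 and a set $S^*$ attaining $\mathrm{OPT}_U$. Round $(\sigma_{\tau_i}(S^*))_i$ down to a profile $x$. Some set $A$ in the menu then satisfies
$$F_U(A)\ge G_\tau(A)\ge\tfrac12(1-\delta)(1-2\delta)\mathrm{OPT}_U-\delta\ge(\tfrac12-3\delta)\mathrm{OPT}_U.\qquad\square$$

This proof does not use sub-modularity. Replacing the exact solver by greedy would give only $\frac12(1-1/e)\approx0.316$. We reach $1-1/\sqrt e\approx0.393$ by adding seeds in batches and guessing, before each batch, how much has already been covered.

**Staged Greedy Algorithm.** Let $\delta=\epsilon/5$, $m=\lceil1/\delta\rceil$, and $\eta=\delta/m$. If $k<m$, output all seed sets. Otherwise write $k=k_1+\dots+k_m$ with integers $1\le k_j\le2\delta k$.

By (P2) and the greedy bound [16], $k_j$ greedy steps on $\sum_tw_tg_t$ form a $\beta_j$-solver with $\beta_j=1-e^{-k_j/k}$. Start with $\mathcal M_0=\{\emptyset\}$. In stage $j$, apply Lemma 2 with this solver to every $B\in\mathcal M_{j-1}$ and every pair of profiles $x,y$. Put all resulting sets $B\cup A_r$ into $\mathcal M_j$. Output $\mathcal M_m$.

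THEOREM 2. *Under* IC, LT, *and* MIA, *a randomized algorithm running in time $n^{O(1/\epsilon^2)}$ outputs, with probability at least $1-1/n$, a menu with guarantee $1-1/\sqrt e-\epsilon$.*

PROOF. Suppose first that each $\sigma_t$ can be evaluated exactly. Given $U$, take $\tau$ from Lemma 1. Let $S^*$ maximize $G_\tau$ over sets of size at most $k$, with value $G^*\ge(1-2\delta)\mathrm{OPT}_U$. Define the deficit $D(B)=(1-2\delta)G^*-G_\tau(B)$.

For $B\in\mathcal M_{j-1}$, round $(\sigma_{\tau_i}(S^*))_i$ down to $x$ and $(\sigma_{\tau_i}(B))_i$ up to $y$. Since $G_\tau(B)\le G^*$,
$$\sum_i\lambda_i(x_i-y_i)\ge(1-\delta)G^*-(1+\delta)G_\tau(B)\ge D(B).$$
By Lemma 2, some $B'\in\mathcal M_j$ has $D(B')\le(1-\beta_j/2)D(B)+\eta$.

From $1-e^{-a}\ge a-a^2/2$ we get $\beta_j\ge(1-\delta)k_j/k$. Therefore
$$\prod_j(1-\beta_j/2)\le e^{-(1-\delta)/2}\le e^{-1/2}+\delta.$$
Iterating from $B=\emptyset$, we find $S\in\mathcal M_m$ with
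$$F_U(S)\ge G_\tau(S)\ge(1-e^{-1/2}-\delta)(1-2\delta)G^*-\delta\ge(1-e^{-1/2}-4\delta)\mathrm{OPT}_U.$$

To remove the assumption of exact evaluation, sample $O(n^2k\delta^{-2}\log n)$ worlds once and run the algorithm on the empirical averages. These satisfy (P1) and (P2). By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ they are within $\delta$ of $\sigma_t(S)$ for all $t$ and all $|S|\le k$. Every $F_U(S)$ is then estimated within a factor $1\pm\delta$, simultaneously for all $U$. This lowers the guarantee by at most $\delta$.

Each stage multiplies the menu size by at most $16^{q+1}R=n^{O(1/\epsilon)}$, and there are $O(1/\epsilon)$ stages. Each solver call and Hedge update takes polynomial time, with inverse-polynomial precision sufficing for Hedge. □

**Using the Menu.** We store the estimated curve $(\sigma_t(S))_t$ with each set. Since $F_U(S)$ is a linear function of this curve, a campaigner can pick her set without access to the network.

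## 4. LOWER BOUNDS

**Timetables.** All our hard networks come from one construction. A *timetable* has $r$ *roots* and a collection of *items* with positive integer weights $a_i$. Each root has a list of distinct items, each with a time in $\{3,\dots,H\}$. Every list has total weight at most $\Lambda$. Define
$$\mathrm{val}_U(S)=\sum_ia_i\,U(\text{earliest time at which a root in }S\text{ lists }i),$$
where an item listed by no root in $S$ contributes zero.

LEMMA 3. *Given a timetable and $\delta\in(0,1)$, one can build a network with $O(r\Lambda^2(H+\Lambda)/\delta^2)$ nodes, including the roots, and a number $Z>0$ such that under* IC *and* MIA,
$$Z\cdot\mathrm{val}_U(S)\le F_U(S)\le Z\,\big(\mathrm{val}_U(S)+\delta|S|\big)\tag{6}$$
*for all node sets $S$ and all utilities with $U(0)\le1$. If no item is on two lists, the network is an out-forest and (6) also holds under* LT.

PROOF. Let $W=\lceil2\Lambda/\delta\rceil$, $b=\lceil2(H+\Lambda)/\delta\rceil$, and $Z=Wb$. The network has $W$ branches, which share only the roots. All edge probabilities are $1$.

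In each branch, every listed item $i$ has a hub with edges to $ba_i$ leaves of its own, and every root starts its own directed path of $H$ new nodes. If the root lists $i$ at time $t$, the $(t-2)$-th new node has an edge to the hub of $i$. The root thus reaches the $Za_i$ leaves of $i$ at time $t$, which gives the lower bound.

A root reaches at most $1+W(H+\Lambda)\le\delta Z$ nodes besides these leaves. A non-root stays within one branch and reaches at most $H+\Lambda+b\Lambda\le2b\Lambda\le\delta Z$ nodes. This gives the upper bound. The network has at most $r(1+2Wb\Lambda)$ nodes.

Any two nodes are joined by at most one directed path, so MIA agrees with IC. If no item is shared, all in-degrees are at most one, so LT agrees as well. □

If probabilities must be below $1$, as in [15], use $1-n^{-4}$. This changes every $F_U(S)$ by a factor $1\pm1/n$, which does not affect the theorems below.

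**Opposing Deadlines.** Fix integers $m,T$ and let $Q=\lceil1/\delta\rceil$. For a *group* $g\in[m]$ and an *option* $z\in[T]$, define
$$t_{2g-1}(z)=2+(2g-2)T+z,\qquad t_{2g}(z)=3+2gT-z.$$
The times of *layer* $s\in[2m]$ lie in the window $(2+(s-1)T,\;2+sT]$, and its items will have weight $Q^s$.

A *target* $z^*\in[T]^m$ defines deadlines $d_s=t_s(z^*_{\lceil s/2\rceil})$, with $d_0=-1$. Its utility is
$$U_{z^*}(t)=Q^{-s}\ \text{ for }d_{s-1}<t\le d_s,\qquad U_{z^*}(t)=0\ \text{ for }t>d_{2m}.$$
An item of layer $s$ reached at time $t_s(z)$ is worth $1$ if it is *on time*, meaning $t_s(z)\le d_s$. Otherwise it is worth at most $1/Q\le\delta$. Option $z$ is on time in layer $2g-1$ exactly when $z\le z_g^*$, and in layer $2g$ exactly when $z\ge z_g^*$.

THEOREM 3. *Under* IC, LT, *and* MIA, *there are arbitrarily large out-forests, with budget $k=O(\log n)$, on which every menu with guarantee $1/2+\epsilon$ has $n^{\Omega(\epsilon\log n/\log(1/\epsilon))}$ sets.*

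PROOF. Let $\delta=\epsilon/2$, $T=Q^m$, and $k=m$. For each group $g$ and option $z$, create a root $(g,z)$ with two private items. For $s\in\{2g-1,2g\}$, it lists one item of weight $Q^s$ at time $t_s(z)$. Lemma 3 with $\Lambda=2T^2$ gives an out-forest with $T\le n\le T^8$ for large $m$.

Under $U_{z^*}$, the root $(g,z)$ has value $2$ if it *matches* the target, meaning $z=z^*_g$. Otherwise its value is at most $1+\delta$. So the optimum is at least $2mZ$, while by (6) a seed set with $j$ matching roots earns at most $Z((1+\epsilon)m+j)$. Earning a $1/2+\epsilon$ fraction of the optimum requires $j\ge\epsilon m$.

Choose $z^*$ uniformly at random. A fixed seed set has at most $2^m$ subsets, so it has $\epsilon m$ or more matches with probability at most $2^mT^{-\epsilon m}$. For large $m$, the menu therefore needs at least
$$2^{-m}T^{\epsilon m}\ge T^{\epsilon m/2}\ge n^{\epsilon m/16}$$
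sets. Finally, $m\ge\log n/(8\log Q)$. □

For the computational threshold, we place a coverage problem in every layer. Unless it guesses the target, a seed set has on average only half of the budget that each layer needs.

THEOREM 4. *Under* IC *or* MIA, *no polynomial-time algorithm always outputs a menu with guarantee $1-1/\sqrt e+\epsilon$, unless $\mathbf P=\mathbf{NP}$. For randomized algorithms that succeed with probability at least $1/2$, the same holds unless $\mathbf{RP}=\mathbf{NP}$.*

PROOF. Let $\delta=\epsilon/5$ and $\rho^*=1-e^{-1/2}$. Consider $M$ subsets of $[N]$ and an integer $\kappa\le N$. Feige [9] proved that it is $\mathbf{NP}$-hard to distinguish the following cases.

- **Yes:** some $\kappa$ sets cover $[N]$.
- **No:** any $\kappa$ sets cover at most a $1-1/e+\delta/e$ fraction of $[N]$.

Suppose an algorithm achieves guarantee $\rho^*+5\delta$ in time $n^c$. In the Yes case, we use it to find $\kappa$ sets that cover more than the No case allows.

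**The network.** Let $m=\lceil(5c+1)/\delta\rceil$, $T=N+M$, and $k=m\kappa$. Layer $s$ has items $(s,v)$ for $v\in[N]$, each of weight $Q^s$. Create a root $(g,z,C)$ for every group $g$, option $z$, and set $C$ of the instance. For both $s\in\{2g-1,2g\}$, it lists the items $(s,v)$ with $v\in C$ at time $t_s(z)$.

Since $m$ and $Q$ are constants, Lemma 3 gives $n=O(T^5)$. The menu thus has $O(T^{5c})$ sets. In the Yes case, the optimum for every target $z^*$ is at least $2mNZ$: use the cover with option $z_g^*$ in each group.

**A target that the menu misses.** Call $(g,z)$ *heavy* for a seed set $S$ if $S$ contains more than $\delta\kappa$ roots $(g,z,\cdot)$. At most $m/\delta$ pairs are heavy. Say that $S$ *anticipates* $z^*$ if $(g,z_g^*)$ is heavy for at least $\delta m$ groups. A fixed $S$ anticipates a uniformly random target with probability at most
$$2^m\big(m/(\delta T)\big)^{\delta m}=O(T^{-5c-1}).$$
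We may assume that $T$ is large, so some target $z^*$ is anticipated by no set in the menu. Let $S$ be the best set in the menu for $U_{z^*}$.

**A layer with unusually good coverage.** For each layer $s$, with $g=\lceil s/2\rceil$, list the sets $C$ of all roots $(g,z,C)\in S$ that are on time in layer $s$. If $(g,z_g^*)$ is heavy, omit the roots with $z=z_g^*$. Let this list have $\gamma_s\kappa$ entries, counting repetitions, and cover a fraction $f_s$ of $[N]$.

Only roots with $z=z_g^*$ can enter two lists, and at most $\delta\kappa$ per group do. Hence
$$\sum_s\gamma_s\le(1+\delta)m.\tag{7}$$
Omitted roots belong to fewer than $\delta m$ groups, so they reach at most $2\delta mN$ items. Late items contribute at most $2\delta mN$ in total, and $\delta|S|\le\delta mN$. By (6) and the guarantee of the menu,
$$(\rho^*+5\delta)\,2mN\le N\sum_sf_s+5\delta mN.$$
So the average of $f_s$ over the $2m$ layers is at least $\rho^*+5\delta/2$.

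Let $\psi(\gamma)=\rho^*+e^{-1/2}(\gamma-1/2)$, the tangent to the concave function $1-e^{-\gamma}$ at $1/2$. By (7), the average of $\psi(\gamma_s)$ is at most $\rho^*+\delta/2$. Some list therefore has $\gamma\kappa$ entries and covers a fraction $f>\psi(\gamma)+\delta$. We turn it into a list of $\kappa$ sets.

**Case 1.** $\gamma\le1$. The uncovered fraction is less than $e^{-\gamma}-\delta$. Add $(1-\gamma)\kappa$ sets greedily. In the Yes case, each covers at least a $1/\kappa$ share of what remains. The final uncovered fraction is less than
$$(e^{-\gamma}-\delta)e^{-(1-\gamma)}\le1/e-\delta/e.$$

**Case 2.** $\gamma>1$. Since $f\le1=\psi(3/2)$, we have $\gamma<3/2$. Assign each covered element to one entry containing it, and keep the $\kappa$ entries with the largest shares. They cover at least the fraction $f/\gamma$. As $\psi$ is affine and $\psi(0)>0$, the ratio $\psi(\gamma)/\gamma$ is decreasing, so it is at least $2/3$. Thus
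$$f/\gamma>2/3+2\delta/3>1-1/e+\delta/e.$$

We can try this conversion for every set in the menu, each of the $T^m$ targets, and every layer in polynomial time. It produces a cover exceeding $1-1/e+\delta/e$ in the Yes case and cannot do so in the No case. For a randomized algorithm, the test has one-sided error. □

Finally, polynomial size cannot be avoided by accepting a smaller constant.

THEOREM 5. *For every fixed $\rho\in(0,1)$, under* IC, LT, *and* MIA, *there are arbitrarily large out-forests, with budget $k=O(\log n)$, on which every menu with guarantee $\rho$ has at least $n^{\rho^2/400}$ sets.*

PROOF. Let $p=\lceil24/\rho\rceil$ and $J=pk$. Root $s\in[J]$ lists one private item of weight $2^s$ at time $s+2$. Lemma 3 with $\delta=\rho/2$ gives $2^J\le n\le2^{4J}$ for large $k$.

Split $[J]$ into $k$ blocks of size $p$, and choose $s_j$ from block $j$ uniformly and independently. Let $U(t)=\sum_j2^{-s_j}\mathbf 1[t\le s_j+2]$, so that $U(0)\le1$. The roots $s_1,\dots,s_k$ have value at least $k$. By (6), a set within a factor $\rho$ of the optimum needs $\mathrm{val}_U(S)\ge\rho k/2$.

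Fix $S$, and let $Y(s)=\sum2^{s'-s}$, summed over the roots $s'\le s$ in $S$. Then $0\le Y(s)\le2$ and $\sum_sY(s)\le2k$. So $\mathrm{val}_U(S)=\sum_jY(s_j)$ has mean at most $2k/p\le\rho k/12$.

By the Chernoff bound, a sum of independent $[0,1]$ variables with mean at most $a/6$ reaches $a$ with probability at most $2^{-a}$. Applied to $\mathrm{val}_U(S)/2$, this shows that $S$ succeeds with probability at most $2^{-\rho k/4}$. Since $p\le25/\rho$, the menu needs at least $2^{\rho k/4}\ge n^{\rho/(16p)}\ge n^{\rho^2/400}$ sets. □

## 5. CONCLUSIONS

When seed sets must be prepared before the time discount is known, the worst-case threshold is $1/2$ for polynomial-size menus under IC, LT, and MIA. For polynomial-time construction, it is $1-1/\sqrt e$ under IC and MIA, assuming $\mathbf{RP}\ne\mathbf{NP}$. Our algorithm also reaches the second value under LT, up to $\epsilon$, but we have not proved a matching lower bound there. Two further questions remain open here: how many sets are needed for a guarantee of exactly $1/2$, and how far the large exponent in Theorem 2 can be reduced.

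## 6. REFERENCES

[1] A. Barvinok. Thrifty Approximations of Convex Bodies by Polytopes. *Int. Math. Res. Notices*, 2014.

[2] R. Bourneuf, P. Charbit, and S. Thomassé. A Dense Neighborhood Lemma, with Applications to Domination and Chromatic Number. arXiv:2504.02992, 2025.

[3] D. Chakrabarty and C. Swamy. Approximation Algorithms for Minimum Norm and Ordered Optimization Problems. In *STOC*, 2019.

[4] M. Charikar, P. Ramakrishnan, and K. Wang. Approximately Dominating Sets in Elections. arXiv:2504.20372, 2025.

[5] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust Optimization for Non-Convex Objectives. In *NIPS*, 2017.

[6] W. Chen, W. Lu, and N. Zhang. Time-Critical Influence Maximization in Social Networks with Time-Delayed Diffusion Process. In *AAAI*, 2012.

[7] W. Chen, C. Wang, and Y. Wang. Scalable Influence Maximization for Prevalent Viral Marketing in Large-Scale Social Networks. In *KDD*, 2010.

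[8] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Distance-Based Influence in Networks: Computation and Maximization. arXiv:1410.6976, 2014.

[9] U. Feige. A Threshold of ln n for Approximating Set Cover. *J. ACM*, 45(4):634–652, 1998.

[10] C. Feng and C. Qian. Multi-Objective Submodular Maximization by Regret Ratio Minimization with Theoretical Guarantee. In *AAAI*, 2021.

[11] Y. Freund and R. E. Schapire. A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

[12] S. Gupta, J. Moondra, and M. Singh. Balancing Notions of Equity: Trade-offs Between Fair Portfolio Sizes and Achievable Guarantees. arXiv:2311.03230, 2023.

[13] X. He and D. Kempe. Robust Influence Maximization. In *KDD*, 2016.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the Spread of Influence through a Social Network. In *KDD*, 2003.

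[15] A. Khan. Towards Time-Discounted Influence Maximization. In *CIKM*, 2016.

[16] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions—I. *Math. Programming*, 14:265–294, 1978.

[17] T. Soma and Y. Yoshida. Regret Ratio Minimization in Multi-Objective Submodular Function Maximization. In *AAAI*, 2017.
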